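# Common solutions of monotone variational inequalities and nonexpansive fixed point problems in polynomially many evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study common solutions of a monotone variational inequality and a fixed point problem for a mapping that is nonexpansive in a non-Euclidean norm. The space has finite dimension $d$, and its moduli of convexity and smoothness are of power type. The feasible set is bounded, evaluations are exact, and a common solution is assumed to exist. We give a deterministic self-adaptive method that brings both residuals below $\varepsilon$ and approximately minimizes a given convex function over the common solutions. For Hölder continuous cost operators, the number of evaluations is polynomial in $d$ and $\ln(1/\varepsilon)$. The degree is large, and running time is not counted. If either uniform convexity or uniform smoothness is dropped, exponentially many evaluations can be necessary. In $\ell_p^d$ with $p\ne2$, in contrast with Hilbert spaces, polynomial growth in $d$ is unavoidable even at fixed accuracy.

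**Keywords:** variational inequality, nonexpansive mapping, oracle complexity, ellipsoid method, Banach spaces

**MSC 2020:** 65K15, 47H09, 47J25, 90C60

## 1 Introduction

Let $C$ be a closed convex subset of a real Banach space $E$, and let $A:C\to E^*$ be monotone. We write $\mathrm{VI}(C,A)$ for the set of $x\in C$ satisfying the variational inequality (VI)
$$\langle Ax,y-x\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$
Let $S:E\to E$ be nonexpansive, that is, $\|Sx-Sy\|\le\|x-y\|$. We seek a point of $\Gamma=\mathrm{VI}(C,A)\cap\mathrm{Fix}(S)$, using only evaluations of $A$ and $S$.

In Hilbert spaces this problem is well understood. For Lipschitz $A$, Nadezhkina and Takahashi [2] proved weak convergence of
$$y_n=P_C(x_n-\alpha_nAx_n),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C(x_n-\alpha_nAy_n).\tag{1.2}$$
The two operations can be combined because neither increases the distance to a point $u\in\Gamma$.

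In a Banach space with duality mapping $J$, the steps for $A$ are instead controlled by $\phi(u,x)=\|u\|^2-2\langle Jx,u\rangle+\|x\|^2$. Chidume and Nnakwe [3] and Jolaoso [1] therefore assume that $S$ is *relatively* nonexpansive, which requires $\phi(u,Sx)\le\phi(u,x)$ for $u\in\mathrm{Fix}(S)$. For uniformly continuous $A$ on a 2-uniformly convex, uniformly smooth space, the method of [1] is
$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\alpha_nAx_n),\\ z_n=J^{-1}(Jy_n-\alpha_n(Ay_n-Ax_n)),\\ x_{n+1}=J^{-1}\big(\beta_nJx_1+(1-\beta_n)(\delta_nJz_n+(1-\delta_n)JSz_n)\big).\end{cases}\tag{1.3}$$
Here $\Pi_Ca$ minimizes $\phi(\cdot,a)$ over $C$, a line search selects $\alpha_n$, and the target is $\Pi_\Gamma x_1$. This approach does not cover mappings that are merely nonexpansive in the norm.

Methods for such mappings give little control over which fixed point is found. Halpern's iteration has residual $O(1/n)$ in every norm [4], but anchoring selects a sunny nonexpansive retraction (see [5]), which is not designed to respect further constraints. The hybrid method of [6] reaches the metric projection onto $\mathrm{Fix}(S)$, but each step uses the convex hull of a whole sublevel set of $\|x-Sx\|$.

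For contractions in dimension $d$, an approximate fixed point can be found with a number of evaluations polynomial in $d$ and in the number of digits required. This is known for the Euclidean norm [7], the maximum norm [8] and all $\ell_p$ norms [9]. Polynomial time has been obtained for even $p$ [10]. Outside the Euclidean case, these results do not find a fixed point of a nonexpansive mapping subject to even one linear inequality. An evaluation of $S$ at $x$ places the fixed points in
$$\{u:\langle J(u-x),x-Sx\rangle\le0\},\tag{1.4}$$
which need not be convex. A point that is central for the sets (1.4) may be far from central for ordinary half-spaces.

In this paper we prove the following for solvable problems on bounded sets in dimension $d$.

1. If both moduli of $E$ are of power type and $A$ is Hölder continuous, then $\mathrm{poly}(d,\ln(1/\varepsilon))$ exact evaluations suffice (Theorem 3.10 and Corollary 3.11). To our knowledge, this is new even for minimizing a linear function over the fixed points in the unit ball of $\ell_p^d$.
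2. In $\ell_p^d$ with $1<p<\infty$, $p\ne2$, a fixed accuracy requires $\Omega(d)$ evaluations deterministically and $\Omega(\sqrt{d/\ln d})$ with randomization (Theorem 3.12).
3. With only one of the two geometric hypotheses, $e^{\Omega(d)}$ evaluations can be necessary (Examples 4.1 and 4.2).

The upper bound rests on extracting *linear* inequalities for $\mathrm{Fix}(S)$ from values of $S$. Uniform convexity gives a long increasing chain of convex sets of approximate fixed points. Uniform smoothness lets us find the directions in which these sets extend. A walk down the chain then produces a separating half-space.

## 2 Preliminaries

From now on, $E$ has dimension $d\ge2$ and closed unit ball $B$. Its moduli of convexity and smoothness are
$$\delta_E(t)=\inf\Big\{1-\tfrac12\|x+y\|:x,y\in B,\ \|x-y\|\ge t\Big\},$$
$$\rho_E(t)=\sup\Big\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|\le t\Big\}.$$
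We describe power type by a single parameter $q\ge2$:
$$\delta_E(t)\ge(t/4)^q\quad(0\le t\le2),\qquad \rho_E(t^q)\le t^{q+1}\quad(0\le t\le\tfrac12).\tag{2.1}$$
Any bounds $\delta_E(t)\ge at^r$ and $\rho_E(t)\le bt^s$, with $a>0$ and $s>1$, imply (2.1) for some $q$ depending only on $a,b,r,s$.

For subspaces of $L^p$ one may take $q=\max\{p,p/(p-1)\}$. This follows from the standard estimates [18]
$$\delta_E(t)\ge\tfrac{p-1}8t^2,\quad\rho_E(t)\le\tfrac1pt^p\quad(1<p\le2);\qquad\delta_E(t)\ge\tfrac1p(t/2)^p,\quad\rho_E(t)\le\tfrac{p-1}2t^2\quad(p\ge2).$$

Under (2.1), the normalized duality mapping $J$ is single-valued and continuous. By John's theorem, we fix a Euclidean norm $|\cdot|$, with unit ball $B_2$ and orthonormal basis $e_1,\dots,e_d$, such that
$$\|x\|\le|x|\le\sqrt d\,\|x\|.$$
Distances refer to $\|\cdot\|$ unless stated otherwise. Put
$$\operatorname{res}(x)=\|x-Sx\|,\qquad\operatorname{gap}(x)=\max_{y\in C}\langle Ax,x-y\rangle.$$
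The function $\operatorname{res}$ is 2-Lipschitz.

**Definition 2.1.** An *$\varepsilon$-solution* is a point $x\in C$ with $\operatorname{res}(x)\le\varepsilon$ and $\operatorname{gap}(x)\le\varepsilon$. A *method* knows $E$ and $C$, evaluates $A$ and $S$ at adaptively chosen points, and returns a point. Its cost is the number of evaluations. A *randomized method* is a random choice of a method.

For $t>0$, the resolvent $R_t=(I+t(I-S))^{-1}$ is nonexpansive, and $R_ta$ is the fixed point of the contraction $x\mapsto(a+tSx)/(1+t)$. From the definition and the identity $b=R_t(b+t(b-Sb))$, we have
$$\operatorname{res}(R_ta)=\|a-R_ta\|/t,\qquad\|R_ta-b\|\le\|a-b\|+t\operatorname{res}(b).\tag{2.2}$$

An ellipsoid is a set $\mathcal E=z+M\mathbb B$, where $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$ and $M:\mathbb R^d\to E$ is invertible. Its *core* is $z+\frac1{2d}M\mathbb B$. A *shallow cut* for $\mathcal E$ is a closed half-space whose boundary meets the core.

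**Lemma 2.2.** [12, Section 3.3] *If $H$ is a shallow cut for $\mathcal E$, then $\mathcal E\cap H$ lies in an explicitly computable ellipsoid of volume at most $e^{-1/(20d)}\operatorname{vol}\mathcal E$.*

The next lemma is a version for smooth norms of the centerpoint theorem in [9].

**Lemma 2.3.** *Let $E$ be smooth and let $W\subset E$ be finite and nonempty. There is $x\in E$ such that, for every $v\in E$, at least $\#W/(d+1)$ points $w\in W$ satisfy $\langle J(w-x),v\rangle\ge0$.*

**Proof.** Call $W'\subset W$ large if $\#W'>\frac d{d+1}\#W$, and put
$$\Phi(x)=\bigcap_{W'\text{ large}}\operatorname{co}\{J(w-x):w\in W'\}.$$
Any $d+1$ large sets intersect, so $\Phi(x)\neq\emptyset$ by Helly's theorem. The mapping $\Phi$ has convex values and closed graph, and is bounded on bounded sets.

Take $R>2\max_{w\in W}\|w\|$. Kakutani's theorem, applied to $(x,g)\mapsto\operatorname{argmax}_{RB}\langle g,\cdot\rangle\times\Phi(x)$, gives $x\in RB$ and $g\in\Phi(x)$ with $\langle g,x\rangle=R\|g\|$. If $g\ne0$, then $\|x\|=R$, and
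$$\langle J(w-x),x\rangle\le\|w-x\|(\|w\|-\|w-x\|)<0\qquad\forall w\in W.$$
This gives $\langle g,x\rangle<0$, a contradiction. Hence $0\in\Phi(x)$, so no set $\{w\in W:\langle J(w-x),v\rangle<0\}$ is large. $\square$

## 3 Main results

**Assumption 3.1.**

- (A1) $E$ has dimension $d\ge2$ and satisfies (2.1).
- (A2) $C\subset B$ is closed and convex. The operator $A:C\to E^*$ is monotone and uniformly continuous, with $\|Ax\|\le1$.
- (A3) $S:E\to E$ is nonexpansive.
- (A4) $\Gamma=\mathrm{VI}(C,A)\cap\mathrm{Fix}(S)$ is nonempty.
- (A5) $f:E\to\mathbb R$ is a known convex function, 1-Lipschitz on $2B$.

The constants equal to 1 are normalizations. Fix $\varepsilon\in(0,\frac12]$, and let $\lambda\in(0,1]$ satisfy
$$\|Ax-Ay\|\le\varepsilon/4\quad\text{whenever }x,y\in C,\ \|x-y\|\le2\lambda.\tag{3.1}$$
The algorithm does not need to know $\lambda$. It uses the parameters
$$\ell=\lceil c_0q\ln(d/\varepsilon)\rceil,\quad\theta=e^{-\ell},\quad L=10d^2\ell,\quad\omega=e^{-L}=\theta^{10d^2},$$
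$$\sigma=\varepsilon/100,\quad m=2^{18}d^4L^3+1,\quad N=(3dL+1)(m+1).$$
Since $N=O(d^{13}\ell^4)$, we can fix the absolute constant $c_0$ so that
$$\theta\le(4d)^{-q},\qquad\theta\le\sigma/(3N).\tag{3.2}$$
In particular $\theta\le1/(100d^2)$, which we use without comment. All constants in $O(\cdot)$ are absolute.

Put $\Omega=(\mathrm{Fix}(S)\cap B)+\omega B$. The central ingredient is a *separation procedure*, constructed in Lemmas 3.4–3.9. Given an ellipsoid $\mathcal E$ with center $z$, it either certifies that $\operatorname{res}(z)\le\varepsilon/2$ or returns a shallow cut containing $\mathcal E\cap\Omega$.

**Algorithm 3.2.**

**Step 0:** Carry out the preprocessing of Lemma 3.7. Set $\mathcal E_1=2\sqrt d\,B_2$, $\alpha_0=1$ and $n=1$.

**Step 1:** Let $z_n$ be the center of $\mathcal E_n$, and $x_n$ its nearest point in $C$. Choose $v_n\in C$ attaining $\operatorname{gap}(x_n)$. If $\operatorname{gap}(x_n)\le\varepsilon$, set $\alpha_n=\alpha_{n-1}$. Otherwise, let $\alpha_n$ be the first of $\alpha_{n-1},\alpha_{n-1}/2,\dots$ for which
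$$y_n=x_n+\alpha_n(v_n-x_n)\quad\text{satisfies}\quad\langle Ay_n,x_n-v_n\rangle\ge\varepsilon/2.\tag{3.3}$$
Put $r_n=\alpha_n\omega$.

**Step 2:** Write $H(g)=\{u:\langle g,u-z_n\rangle\le0\}$, and use the first case that applies.

- (a) If $\|z_n-x_n\|>r_n$, set $H_n=H(J(z_n-x_n))$.
- (b) If $\operatorname{gap}(x_n)>\varepsilon$, set $H_n=H(Ay_n)$.
- (c) If the separation procedure returns a shallow cut for $\mathcal E_n$, call it $H_n$.
- (d) Otherwise, record $x_n$ and choose $g\in\partial f(z_n)$. Stop if $g=0$. If not, set $H_n=H(g)$.

**Step 3:** Obtain $\mathcal E_{n+1}\supset\mathcal E_n\cap H_n$ from Lemma 2.2. Stop if $\operatorname{vol}\mathcal E_{n+1}<\operatorname{vol}(r_nB_2)$. Otherwise increase $n$ and return to Step 1.

**Output:** A recorded point with the least value of $f$.

**Remark 3.3.** The cut in (b) follows the line search idea of [15]. See [16] for extragradient cuts within the ellipsoid method. Deriving shallow cuts from a membership oracle is due to Yudin and Nemirovski (see [12, Section 4.3] and [13]). Their theorem needs an interior ball and an accurate membership test for one fixed convex body. Neither is available for $\mathrm{Fix}(S)$.

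Assumption 3.1 is in force through Corollary 3.11. We first compute resolvents by the elimination strategy of [8,9].

**Lemma 3.4.** *Let $\|a\|\le8$, $t\ge1$ and $0<\nu\le\frac12$. With $O(d^2\ln(t/\nu))$ evaluations of $S$, one can find a point $R_ta'$ with $\|a'-a\|\le\nu$.*

**Proof.** Put $Gx=x+t(x-Sx)-a$. We need $x$ with $\|Gx\|\le\nu$. The mapping $G$ is $3t$-Lipschitz, and
$$\langle J(w-x),Gw-Gx\rangle\ge\|w-x\|^2.\tag{3.4}$$
Its zero lies in $10B$, since $S$ has a fixed point in $B$. Let $W$ be a $\nu'$-net of $10B$, where $\nu'=\nu/(12t^2)$ and $\#W\le(30/\nu')^d$. Some $w^*\in W$ satisfies $\|Gw^*\|\le3t\nu'$.

Evaluate $G$ at the point $x$ given by Lemma 2.3. If $\|Gx\|>\nu$, delete every $w\in W$ with $\langle J(w-x),Gx\rangle\ge0$, and repeat. If $w^*$ were deleted, (3.4) would give $\|w^*-x\|\le3t\nu'$, and hence $\|Gx\|\le(3t+9t^2)\nu'\le\nu$. Thus $w^*$ survives. Each round deletes at least a fraction $1/(d+1)$ of the remaining points, which gives the bound. $\square$

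Convex combinations of approximate fixed points are again approximate fixed points (Bruck [11]). The usual estimate takes a root of the residual, which is too costly to repeat many times. If the combination may be moved slightly, the loss is only a fixed factor.

**Lemma 3.5.** *Let $F$ have diameter at most $10$, and suppose $\operatorname{res}\le\tau$ on $F$, where $\tau>0$. Let $0<\alpha\le1/d$ and $\beta=(\alpha/33)^q$. For every $w\in\operatorname{co}F$ there is $w'$ with*
$$\|w'-w\|\le d\alpha,\qquad\operatorname{res}(w')\le\tau\beta^{-d}.$$

**Proof.** First let $a,b$ have residuals at most $\tau'$, with $D=\|a-b\|\le11$. Let $x=(1-s)a+sb$, where by symmetry $0\le s\le\frac12$. Put
$$y=R_{\beta/\tau'}x,\qquad r_1=sD+\beta,\qquad r_2=(1-s)D+\beta.$$
By (2.2), the vectors $u=(y-a)/r_1$ and $v=(b-y)/r_2$ lie in $B$. Therefore
$$D=\|r_1(u+v)+(r_2-r_1)v\|\le D+2\beta-2r_1\delta_E(\|u-v\|).$$
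By (2.1) and $r_1\le8$, this gives $r_1\|u-v\|\le32\beta^{1/q}$. Since
$$y-x=s(1-s)D(u-v)+\beta((1-s)u-sv),$$
we obtain $\|y-x\|\le33\beta^{1/q}=\alpha$. Then (2.2) gives $\operatorname{res}(y)\le\tau'/\beta$.

By Carathéodory's theorem, $w=w_d$, where $w_0\in F$ and $w_i=(1-s_i)w_{i-1}+s_ia_i$ with $a_i\in F$ and $s_i\in[0,1]$. Starting from $w_0'=w_0$, apply the preceding construction to $(1-s_i)w_{i-1}'+s_ia_i$ to obtain $w_i'$. Inductively, $\|w_i'-w_i\|\le i\alpha\le1$ and $\operatorname{res}(w_i')\le\tau\beta^{-i}$. In particular, the condition $D\le11$ holds at each stage. $\square$

Now put
$$\beta=\Big(\frac{\omega}{132d}\Big)^q,\qquad\mu=\frac{\omega\beta^d}{48},\qquad\tau_k=\mu^{N+1-k}\quad(0\le k\le N).$$
Apply Lemma 3.4 with $a=0$, $t=3/\tau_0$ and $\nu=\frac12$. By (2.2), the resulting point $o$ satisfies $\|o\|\le\frac52$ and $\operatorname{res}(o)\le\tau_0$. Define
$$K_k=\operatorname{co}\{y:\|y-o\|\le4+2k\theta,\ \operatorname{res}(y)\le\tau_k\}.$$
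The algorithm does not know these sets. They satisfy
$$\{o\}\cup(\mathrm{Fix}(S)\cap B)\subset K_0\subset\dots\subset K_N\subset o+5B.$$

**Lemma 3.6.** *We have $\operatorname{res}\le\omega$ on $K_N$. Moreover, for $k<N$ and $\|a-o\|\le4+(2k+1)\theta$, one can compute a point $T_ka\in K_{k+1}$ such that*
$$\|T_ka-w\|\le\|a-w\|+\omega\qquad\forall w\in K_k.\tag{3.5}$$
*This takes $O(qd^8L^5)$ evaluations of $S$.*

**Proof.** For $w\in K_k$, Lemma 3.5 with $\alpha=\omega/(4d)$ gives $w'$ with $\|w'-w\|\le\omega/4$ and $\operatorname{res}(w')\le\tau_k\beta^{-d}$. Thus $\operatorname{res}(w)\le\omega/2+\mu\beta^{-d}\le\omega$.

Let $T_ka=R_ta'$ be given by Lemma 3.4, with $t=12/\tau_{k+1}$ and $\nu=\omega/4$. By (2.2),
$$\|T_ka-w\|\le\|a'-w'\|+12\mu\beta^{-d}+\omega/4\le\|a-w\|+\omega.$$
Taking $w=o$ gives $\|T_ka-o\|\le4+2(k+1)\theta$. Also, $\operatorname{res}(T_ka)\le11/t\le\tau_{k+1}$. Hence $T_ka\in K_{k+1}$.

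The cost is $O(d^2N\ln(1/\mu))$, where $N=O(d^5L^4)$ and $\ln(1/\mu)=O(qdL)$. $\square$

We refer to one computation of $T_ka$ as a *call*. The cost of computing $o$ obeys the same bound. Note that the domain of $T_k$ is a known ball containing $K_k+\theta B$.

Next we find a stretch of the chain that is thick along one subspace and much thinner across it. The proof uses Lenstra's device of enlarging a simplex [14].

**Lemma 3.7.** *With $O(d^4L)$ calls, one can find an index $k<N-m$, a point $c$, a linear subspace $V$ and a number $r\in[\theta^{-3}\omega,\theta]$ such that*
$$c+r(B\cap V)\subset K_k+2\omega B,\qquad K_{k+m}\subset c+V+\theta^3rB.\tag{3.6}$$

**Proof.** *The search.* We maintain a simplex with vertices $v_0,\dots,v_d\in K_k+\omega B$. Initially $k=0$, and the vertices are $o,o+\omega e_1,\dots,o+\omega e_d$. With $c$ the centroid, compute the points
$$T_{k+m}(c\pm\theta^le_i),\qquad1\le i\le d,\quad2\le l\le10d^2.\tag{3.7}$$
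If one of them has a barycentric coordinate of absolute value at least 2, let it replace the corresponding vertex, increase $k$ by $m+1$, and repeat.

Each replacement at least doubles $|\det(v_1-v_0,\dots,v_d-v_0)|$. This quantity starts at $\omega^d$ and never exceeds $(12\sqrt d)^d\le\omega^{-d}$. So there are at most $3dL$ replacements, and $k+m<N$ throughout.

For the final simplex, define $G:\mathbb R^{d+1}\to E$ by $G\xi=\sum_i\xi_i(v_i-c)$. Let $a_1\ge\dots\ge a_d$ be its Euclidean singular values. Let $V_j$ be the span of its first $j$ left singular vectors, and put $b_j=\max\{a_j,\omega\}$.

Every point $y$ in (3.7) equals $c+G\xi$ with $|\xi|\le2\sqrt{d+1}\le2d$. Hence
$$\operatorname{dist}(y-c,V_j)\le2d\,b_{j+1}\qquad(0\le j<d).\tag{3.8}$$
We also have
$$c+\theta b_j(B\cap V_j)\subset K_k+2\omega B\qquad(1\le j\le d).\tag{3.9}$$
This is clear if $b_j=\omega$. Otherwise, any $v\in\theta a_j(B\cap V_j)$ equals $G\xi$ with $\xi\perp\ker G$ and $|\xi|\le\theta\sqrt d\le1/(d+1)$. Since $(1,\dots,1)\in\ker G$, the point $c+v=\sum_i(\xi_i+\frac1{d+1})v_i$ lies in the simplex.

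Put $K=K_{k+m}+2\omega B-c$. This is a convex subset of $11B$.

*Claim 1. If $0\le j<d$, $w\in K$ and $\|w\|=\operatorname{dist}(w,V_j)$, then $\|w\|\le\theta^{-5}b_{j+1}$.*

Suppose not. Then one of the scales $s=\theta^l$ in (3.7) satisfies $\theta^4\|w\|<s\le\theta^3\|w\|$. Choose a norm-one functional $g$ vanishing on $V_j$ with $\langle g,w\rangle=\|w\|$. Some $e\in\{\pm e_i\}$ has $\langle g,e\rangle\ge1/d$, so $\|w+se\|\ge\|w\|+s/d$.

By (2.1) and (3.2), we have $\rho_E(s/\|w\|)\le s/(4d\|w\|)$. Consequently,
$$\|w-se\|\le2\|w\|+\frac s{2d}-\|w+se\|\le\|w\|-\frac s{2d}.$$
Let $y=T_{k+m}(c+se)$. Since $c+w$ is within $2\omega$ of $K_{k+m}$, (3.8) and (3.5) give
$$\|w\|-2d\,b_{j+1}\le\langle g,c+w-y\rangle\le\|c+w-y\|\le\|w\|-\frac s{2d}+5\omega.$$
Thus $s\le2d(2d+5)b_{j+1}\le b_{j+1}/\theta$. This contradicts $s>\theta^4\|w\|>b_{j+1}/\theta$.

*Claim 2. Every $u\in K$ satisfies $\operatorname{dist}(u,V_j)\le\theta^{-7(j+1)}b_{j+1}$ for $0\le j<d$.*

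We use induction on $j$. Let $p_i$ be the nearest point to $u$ in $V_i$, so $p_0=0$. For $1\le i\le j$, the induction hypothesis gives $\|p_{i-1}-p_i\|\le2\theta^{-7i}b_i$. By (3.9), $p_{i-1}-p_i\in2\theta^{-7i-1}K$. Convexity yields
$$u-p_j\in\chi K,\qquad\chi=1+2\sum_{i=1}^j\theta^{-7i-1}\le\theta^{-7j-2}.$$
Now apply Claim 1 to $(u-p_j)/\chi$. For $j=0$, the sum is empty and the same argument applies.

*Choice of $V$.* Put $\vartheta=\theta^{7d+4}$. One of the $d+1$ intervals $(\vartheta^{i+1},\vartheta^i]$, $0\le i\le d$, contains none of $b_1,\dots,b_d$. Let $j$ be the number of these values exceeding $\vartheta^i$, and set $V=V_j$ and $r=\theta\vartheta^i$.

The first inclusion in (3.6) follows from (3.9), and is trivial if $j=0$. The second is trivial if $j=d$. Otherwise it follows from Claim 2, because $\theta^{-7d}\vartheta^{i+1}=\theta^3r$. Finally, $\theta^3r\ge\theta^{7d^2+4d+4}\ge\omega$. $\square$

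We can now build convex functions whose values can be tested, at the price of shifting the index by one.

**Lemma 3.8.** *After the preprocessing of Lemma 3.7, there are finite convex functions $\gamma_0\ge\gamma_1\ge\dots\ge\gamma_m$ on $E$ with the following properties.*

1. *$\gamma_0\le1$ on $\Omega$, and $\gamma_0\le e^L$ on $2B$.*
2. *If $\gamma_m(x)\le1+2\sigma$, then $\operatorname{res}(x)\le\varepsilon/2$.*
3. *Given $x\in E$, $s>0$ and $0\le i<m$, at most one call suffices to assert correctly one of*
$$\gamma_i(x)>s\quad(\text{“high”}),\qquad\gamma_{i+1}(x)\le(1+\theta)s\quad(\text{“low”}).$$

**Proof.** Let $\pi$ be the Euclidean projection onto $V$. Define the increasing convex sets
$$D_i=\{v:|v-\pi v|\le r,\ \ |\pi v-\pi(w-c)|\le\theta^2r\text{ for some }w\in K_{k+i}\}.$$
By (3.6) and $\omega\le\theta^3r$, the set $D_0$ contains both $rB_2$ and $\Omega-c$. The second inclusion in (3.6) also gives
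$$v\in D_i\ \Longrightarrow\ \operatorname{dist}(c+\pi v,K_{k+i})\le2\theta^2r.\tag{3.10}$$
Let $\gamma_i(x)$ be the Minkowski functional of $D_i$ evaluated at $x-c$.

Since $\|c\|\le8$, we have $\gamma_0\le10\sqrt d/r\le1/\omega$ on $2B$. This proves (1).

In (2), write $x=c+(1+2\sigma)v$ with $v\in D_m$. By (3.10), the point $c+v$ is within $2\theta$ of $K_N$, and $\|v\|\le11$. Lemma 3.6 gives
$$\operatorname{res}(x)\le\omega+2(2\theta+22\sigma)\le49\sigma<\varepsilon/2.$$

For (3), put $v=(x-c)/s$ and $a=c+\pi v$. Answer "low" if $|v-\pi v|\le r$, the point $a$ lies in the domain of $T_{k+i}$, and $\|T_{k+i}a-a\|\le5\theta^2r$. Otherwise answer "high".

If $v\in D_i$, all three conditions hold by (3.10) and (3.5). So the answer "high" is always correct. If the conditions hold, then
$$v'=\pi(T_{k+i}a-c)+v-\pi v\in D_{i+1},\qquad|v-v'|\le5\sqrt d\,\theta^2r\le\theta r.$$
Since $rB_2\subset D_{i+1}$, we get $v\in(1+\theta)D_{i+1}$. So the answer "low" is also correct. $\square$

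Consecutive functions $\gamma_i$ may differ greatly, so finite differences cannot be used directly. Instead we search for a point where one of them is almost touched from above by a known smooth function.

**Lemma 3.9.** *Given an ellipsoid $\mathcal E=z+M\mathbb B$, one can use $O(d^5L^3)$ calls either to certify that $\operatorname{res}(z)\le\varepsilon/2$, or to find a shallow cut containing $\mathcal E\cap\Omega$.*

**Proof.** If a point $x$ of the core lies outside $2B$, return $\{u:\langle Jx,u-x\rangle\le0\}$. Assume therefore that the core lies in $2B$. Write $\gamma_i[\xi]=\gamma_i(z+M\xi)$, and set
$$\kappa=32dL,\qquad\Lambda=d\kappa,\qquad h=\frac1{8d\kappa^2},\qquad\eta=\frac{\kappa^2h^2}2=\frac{2L}{m-1},$$
$$\psi_j(\xi)=\sigma\exp(\Lambda|\xi|^2+j\eta).$$

Apply Lemma 3.8(3) at $z$, with $i=m-1$ and $s=1+\sigma$. If the answer is "low", Lemma 3.8(2) gives the certificate. Otherwise, the pair $(j,\xi)=(0,0)$ satisfies
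$$\gamma_{m-1-j}[\xi]>1+\psi_j(\xi),\qquad|\xi|\le\frac1{4d},\qquad j\le m-2.\tag{3.11}$$

Given such a pair, consider the $2d$ neighbors $\xi'$ obtained by changing one coordinate of $\xi$ by $\pm h$. They correspond to points of the core. Test each with $i=m-2-j$ and $s=1+\psi_{j+1}(\xi')$.

If an answer is "high", then $\psi_{j+1}(\xi')<e^L$ by Lemma 3.8(1). Hence
$$\Lambda|\xi'|^2+(j+1)\eta<L+\ln(1/\sigma)\le2L.$$
So $(j+1,\xi')$ satisfies (3.11), and we move to it. After fewer than $m$ moves, we reach a pair $(j,\xi)$ at which all answers are "low".

At this pair, define the convex function
$$\varphi(\zeta)=\frac{\gamma_{m-1-j}[\zeta]-1}{\gamma_{m-1-j}[\xi]-1}.$$
By (3.2), we have $(1+\theta)(1+\psi)\le1+e^\eta\psi$ for all $\psi\ge\sigma$. Thus the neighbors in coordinate $i$ satisfy
$$\varphi(\xi')\le e^\eta\frac{\psi_{j+1}(\xi')}{\psi_j(\xi)}=e^{y_\pm},\qquad y_\pm=\pm2\Lambda h\xi_i+\Lambda h^2+2\eta.$$
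Here $\Lambda h^2+2\eta\le2\kappa^2h^2$ and $|y_\pm|\le\kappa h\le1$.

Let $g\in\partial\varphi(\xi)$. Since $\varphi(\xi)=1$ and $e^y-1\le y+y^2$ for $|y|\le1$, we get
$$\pm hg_i\le\pm2\Lambda h\xi_i+3\kappa^2h^2.$$
Therefore $|g_i-2\Lambda\xi_i|\le3/(8d)$ for every $i$, and $|g-2\Lambda\xi|\le3/8$.

Now let $\zeta\in\mathbb B$ satisfy $z+M\zeta\in\Omega$. By Lemma 3.8(1),
$$0\ge\varphi(\zeta)\ge1+g\cdot(\zeta-\xi)\ge\tfrac14+2\Lambda\,\xi\cdot(\zeta-\xi).$$
If $\xi\ne0$, the required cut is $\{z+M\zeta:\xi\cdot(\zeta-\xi)\le0\}$. If $\xi=0$, then $\mathcal E\cap\Omega$ is empty and any shallow cut will do. We have used $O(dm)$ calls. $\square$

We can now prove the main result.

**Theorem 3.10.** *Let Assumption 3.1 hold, let $0<\varepsilon\le\frac12$, and let $\lambda$ satisfy (3.1). With exact evaluations, Algorithm 3.2 returns $x\in C$ such that*
$$\|x-Sx\|\le\varepsilon,\qquad\max_{y\in C}\langle Ax,x-y\rangle\le\varepsilon,\qquad f(x)\le\min_\Gamma f+\varepsilon.$$
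*It uses $O\big(qd^4\ln\frac d{\varepsilon\lambda}\big)$ evaluations of $A$ and $O\big(q^{10}d^{33}\ln^9\frac d{\varepsilon\lambda}\big)$ evaluations of $S$.*

**Proof.** By (3.1), the test (3.3) holds for every step size at most $\lambda$. Hence $\alpha_n\ge\lambda/2$, and there are at most $\log_2(2/\lambda)$ halvings in total.

Put $L'=L+\ln(1/\lambda)=O\big(qd^2\ln\frac d{\varepsilon\lambda}\big)$. By Lemma 2.2, the algorithm stops after $O(d^2L')$ iterations. Apart from the halvings, each iteration uses at most two evaluations of $A$. By Lemmas 3.6 and 3.9, it uses $O(qd^{13}L^8)$ evaluations of $S$, and this bound also covers the preprocessing. The stated counts follow.

Every recorded point has $\operatorname{gap}(x_n)\le\varepsilon$ and $\operatorname{res}(x_n)\le\varepsilon/2+2\omega\le\varepsilon$. It remains to show that some point with a sufficiently small value of $f$ is recorded. This is immediate if the algorithm stops because $0\in\partial f(z_n)$.

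Otherwise, let $u^*$ minimize $f$ over the compact set $\Gamma$, and let $r_*$ be the last value of $r_n$. Some $u\in u^*+r_*B_2$ lies outside the last ellipsoid. Since $u\in\mathcal E_1$, there is an $n$ with $u\in\mathcal E_n\setminus H_n$. Note that $\|u-u^*\|\le r_n$. We show that this iteration used case (d).

In case (a), the functional $g=J(z_n-x_n)$ satisfies $\langle g,u^*-x_n\rangle\le0$. Hence
$$\langle g,u-z_n\rangle\le\|g\|(r_n-\|z_n-x_n\|)<0.$$
In case (b), monotonicity gives $\langle Ay_n,u^*-y_n\rangle\le0$. By (3.3),
$$\langle Ay_n,u-z_n\rangle\le2r_n-\alpha_n\varepsilon/2<0.$$
In case (c), we have $u\in\mathcal E_n\cap\Omega\subset H_n$. Each of these cases contradicts $u\notin H_n$.

So $x_n$ was recorded, and $u\notin H_n$ gives $f(z_n)\le f(u)$. Therefore $f(x_n)\le f(u^*)+2\omega\le f(u^*)+\varepsilon$. $\square$

**Corollary 3.11.** *Let Assumption 3.1 hold.*

1. *Suppose $E$ is a subspace of $L^p$, $1<p<\infty$, and $\|Ax-Ay\|\le H\|x-y\|^\nu$ with $H\ge1$ and $0<\nu\le1$. Then the number of evaluations is polynomial in $d$, $p$, $1/(p-1)$, $1/\nu$ and $\ln(H/\varepsilon)$.*
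2. *If $a\in B$ and $f=\phi(\cdot,a)/6$, the outputs converge to $\Pi_\Gamma a$ as $\varepsilon\to0$.*
3. *Let $S_1,\dots,S_k$ be nonexpansive for possibly different norms $\|\cdot\|_i\le\|\cdot\|$, each satisfying (2.1). Suppose they have a common fixed point in $\mathrm{VI}(C,A)$. Within $k$ times the bounds of Theorem 3.10, one can find $x\in C$ with $\operatorname{gap}(x)\le\varepsilon$ and $\|x-S_ix\|_i\le\varepsilon$ for all $i$.*

**Proof.** For (1), take $q=\max\{p,p/(p-1)\}$ and $\lambda=\frac12(\varepsilon/(4H))^{1/\nu}$.

For (2), every cluster point of the outputs minimizes the strictly convex function $f$ over the convex set $\Gamma$, and $C$ is compact.

For (3), run the separation procedure of each $S_i$, in its own norm, in case (c). Use any cut that is returned. The proof of Theorem 3.10 applies because $B$ lies in each of the other unit balls. $\square$

In a Hilbert space, an $\varepsilon$-solution can be found at a cost independent of the dimension. If $\operatorname{res}(x)>\varepsilon$, move to $(x+Sx)/2$. If instead $\operatorname{gap}(x)>\varepsilon$, project onto $\{u:\langle Ay,u-y\rangle\le0\}$, with $y$ as in (3.3) for the step size $\lambda$. Then project onto $C$. Each round lowers the squared distance to $\Gamma$ by at least $(\lambda\varepsilon/2)^2$.

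We now show that this fails for every other $p$. The construction uses two-valued vectors, as in Opial's example [17].

**Theorem 3.12.** *Let $1<p<\infty$ and $p\ne2$. There are $\varepsilon_p,c_p>0$ and, for every large $d$, a closed convex subset $C$ of the unit ball of $\ell_p^d$ with the following properties. Take $A=0$, and let $S$ range over the nonexpansive mappings with a fixed point in $C$.*

1. *A deterministic method that always finds an $\varepsilon_p$-solution needs at least $c_pd$ evaluations in the worst case.*
2. *A randomized method that finds one with probability at least $\frac12$ for every $S$ needs at least $c_p\sqrt{d/\ln d}$ evaluations in the worst case.*

**Proof.** Normalize each $\ell_p$ norm by averaging over the coordinates, and let $\bar x$ be the mean of the coordinates of $x$. Put
$$\beta=2^{1/(p-1)},\quad\nu=\frac{\beta-2}3\ne0,\quad\varepsilon_p=\frac{|\nu|}{12\beta},\quad C=\{x\in B:(\operatorname{sgn}\nu)\bar x\ge3\varepsilon_p\}.$$
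Every point of $C$ has norm at least $3\varepsilon_p$. Consider a method with $n$ evaluations, and regard its output as query number $n+1$.

(1) Answer every query by $0$, obtaining points $x^1,\dots,x^{n+1}$. Let $g$ be a vertex of the nonempty polytope
$$\Big\{g\in[-1,2]^d:\sum_ig_i=0,\ \sum_ig_ix_i^k=0\text{ for }1\le k\le n+1\Big\}.$$
At most $n+2$ coordinates of $g$ lie outside $\{-1,2\}$. Put $u_i=|g_i|^{1/(p-1)}\operatorname{sgn}g_i$. When $g_i\in\{-1,2\}$, we have $u_i=\nu+(\beta+1)g_i/3$. Therefore
$$|\bar u-\nu|\le(\beta+1)(n+2)/d.$$
If the right side is at most $|\nu|/2$, then $u/\beta\in C$.

The norm-one projection $Sx=\langle Ju,x\rangle u/\|u\|^2$ fixes $u/\beta$. It vanishes at every $x^k$, since $Ju$ is proportional to $g$. So the output either lies outside $C$ or has residual at least $3\varepsilon_p$.

(2) Let $3\mid b$. Choose uniformly a vector in $\mathbb R^b$ with $b/3$ entries $\beta$ and all other entries $-1$. Let $u$ be this vector divided by its norm, which lies in $[1,\beta]$. We claim that, for some $c=c(p)>0$,
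$$\mathbb P(\|x-u\|<1-s)\le(b+1)e^{-csb}\qquad(x\in\mathbb R^b,\ 0<s<1).\tag{3.12}$$

Let $X$ equal $\beta$ or $-1$ with probabilities $\frac13$ and $\frac23$, and put $Z_t=|t-X|^p-|X|^p$. The strictly convex function $t\mapsto\mathbb EZ_t$ has zero value, zero derivative and positive second derivative at $0$. Thus, for $|t|\le2\beta$, we have $\mathbb EZ_t\ge c_1t^2$ and $|Z_t|\le c_2|t|$, with $c_1,c_2>0$. For $|t|>2\beta$, we have $Z_t\ge0$. It follows that $\mathbb Ee^{-cZ_t}\le1$ for all $t$, if $c$ is small enough.

Hence a sum of $b$ independent variables of this form is below $-sb$ with probability at most $e^{-csb}$. Exactly $b/3$ of the underlying variables equal $\beta$ with probability at least $1/(b+1)$. Conditioning on this event and using $(1-s)^p\le1-s$ proves (3.12).

Now take $k=\lfloor c'\sqrt{d/\ln d}\rfloor$ blocks of size $b$, where $3\mid b$ and $d/2\le kb\le d$. Write $x_i$ for the $i$th block of $x$. Let $u_1,\dots,u_k$ be independent copies of $u$, and put $a_i=1-i/(2k)$. Define
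$$(Sx)_1=a_1u_1,\qquad(Sx)_{i+1}=\big(a_{i+1}-\|x_i-a_iu_i\|\big)_+u_{i+1},$$
with all remaining coordinates zero. This mapping is nonexpansive, and it fixes $(a_1u_1,\dots,a_ku_k,0)\in C$.

Suppose $n+1\le\varepsilon_p^pk$. Fix the random choices of the method, and answer query $j$ with the first $j$ blocks of $S$, setting the others to zero. Then query $j$ is independent of $u_j,\dots,u_k$. Since $a_{i+1}/a_i\le1-1/(2k)$, (3.12) shows that all these answers agree with $S$, except with probability at most
$$(n+1)k(b+1)e^{-cb/(2k)}.$$
This is less than $\frac12$ when $c'$ is small and $d$ is large.

When all answers agree, the output satisfies $\|Sx\|\le((n+1)/k)^{1/p}\le\varepsilon_p$, so it is not an $\varepsilon_p$-solution. Averaging gives an instance with success probability below $\frac12$. $\square$

## 4 Examples

The following examples show that neither half of (2.1) can be omitted. In both, $A=0$, and $|\cdot|$ is the standard Euclidean norm.

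For large $d$, fix a set $\mathcal V$ of at least $e^{cd}$ unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products are at most $1/100$ in absolute value. Here $c>0$ is absolute, and a random choice provides such a set.

**Example 4.1** (uniform convexity without smoothness). Let
$$U=\Big\{\Big(\tfrac1{10},\tfrac{\sqrt{99}}{10}v\Big):v\in\mathcal V\Big\}\subset\mathbb R^d.$$
Distinct members of $U$ have inner products at most $1/50$ in absolute value. Define
$$P(x)=\max_{u\in U}\Big(|x\cdot u|+\tfrac12|x-(x\cdot u)u|\Big),\qquad\|x\|^2=P(x)^2+|x|^2.$$
Then $|x|\le\|x\|\le\frac32|x|$, and the parallelogram law gives $\delta_E(t)\ge t^2/18$. Also, $\|u\|^2=2$ for $u\in U$.

Writing $a=x\cdot u$ and $b=|x-au|$, we have $\|u-x\|^2\ge2-4a+b$. Thus $\|u-x\|<\|u\|$ forces $x\cdot u>|x|/5$. If this holds for $k\ge1$ members of $U$, summing them gives $k^2/25<k+k^2/50$. So $k<50$.

Put $\hat u=u/\sqrt2$, and let
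$$S_ux=(1-\|x-\hat u\|)_+\hat u,\qquad C=\{x\in B:x_1\ge1/15\}.$$
Each $S_u$ is nonexpansive and fixes $\hat u\in C$. At any given point, fewer than 50 of these mappings are nonzero.

Let $\varepsilon<1/15$ and choose $u$ uniformly. Compare the run of a method with the run in which all answers are zero. A method with $n$ evaluations succeeds with probability at most $50(n+1)e^{-cd}$.

**Example 4.2** (uniform smoothness without strict convexity). Equip $E=\mathbb R^{d-1}\times\mathbb R$ with the norm whose dual norm is given by
$$\|(\xi,\tau)\|_*^2=\tfrac12(|\xi|+2|\tau|)^2+\tfrac12(|\xi|^2+\tau^2).$$
The parallelogram law gives $\delta_{E^*}(t)\ge t^2/48$. Lindenstrauss's formula $\rho_E(s)=\sup_t(st/2-\delta_{E^*}(t))$ then gives $\rho_E(s)\le3s^2$. By duality,
$$\max\{|x|,|t|/2\}\le\|(x,t)\|\le\max\{|x|,|t|\}.$$
Hence, for $v\in\mathcal V$, the mapping
$$S_v(x,t)=\big(x,(\tfrac12-|x-v|)_+\big)$$
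is nonexpansive. It fixes the point $(v,\frac12)$ of $C=\{(x,t)\in B:t\ge\frac12\}$.

At any given point, at most one $S_v$ differs from $(x,t)\mapsto(x,0)$, whose residual on $C$ is at least $\frac14$. So, for $\varepsilon<\frac14$ and uniformly chosen $v$, a method with $n$ evaluations succeeds with probability at most $(n+1)e^{-cd}$.

**Remark 4.3.** We compare these results with earlier work.

1. The methods of [1,3] are inexpensive iterations in infinite-dimensional spaces, for relatively nonexpansive mappings. Theorem 3.10 treats nonexpansive mappings in finite dimension. Theorem 3.12 shows that no bound independent of the dimension is possible for this class.
2. Lemma 3.4 is essentially the result of [8,9] for smooth norms. It applies in Example 4.2, where finding some approximate fixed point has polynomial cost, while finding one in $C$ has exponential cost. Thus Theorem 3.10 does not follow from contraction solving alone. The additional ingredient is the separation procedure of Lemmas 3.5–3.9.
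3. We bound evaluations, not running time, since Lemma 3.4 processes an exponentially large net. We also control residuals and the value of $f$, and give no rate for the distance to $\Gamma$.

## 5 Conclusion

In finite-dimensional spaces whose moduli of convexity and smoothness are of power type, polynomially many exact values of a nonexpansive mapping yield linear cuts for its fixed points. Approximate common solutions of solvable, bounded problems with Hölder continuous monotone cost operators can therefore be found with $\mathrm{poly}(d,\ln(1/\varepsilon))$ evaluations. Without either geometric hypothesis, the cost can be exponential. Among the spaces $\ell_p^d$ with $1<p<\infty$, the dimension can be removed from the cost only for $p=2$. The optimal power of $d$ remains open: for deterministic methods at a small fixed accuracy, it lies between $1$ and $33$.
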